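\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\uv}{\underline{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}

\title{Hidden Convexity in the Benders Value Function\\ of Delay Constrained Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Frangioni, Galli, Mencarelli and Sorbera bound the Delay Constrained Routing (DCR) problem by minimizing a nonconvex Benders value function with spatial branching. We ask how nonconvex this function is. The answer depends on the ratio $\kappa$ between the largest and the smallest reservation cost. Between two consecutive capacity values the function is {\em convex} if $\kappa=1$, that is, if total bandwidth is minimized. For arbitrary costs it is within a factor $2$ of a quasi-convex function there, and each local minimum is within a factor $(1+\kappa)^2/(4\kappa)$ of the minimum. Both constants are sharp. The proofs let the Lagrangian multiplier move with the master variable. They lead to an algorithm that reaches relative accuracy $\eps$ in $O(\log(1/\eps))+4\ln\kappa/\sqrt{\eps}$ Benders iterations per capacity interval, whatever the size of the network. In the worst case, cuts with frozen multipliers, which include the existing ones, need $\Omega(1/\eps)$ iterations for every $\kappa>1$ and $\Omega(1/\sqrt\eps)$ for $\kappa=1$. The order of the term $\ln\kappa/\sqrt\eps$ is optimal among deterministic algorithms that use the Lagrangian relaxation as a black box. \\*[2mm]
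{\bf Keywords:} Delay-constrained routing, Benders decomposition, hidden convexity, spatial branch-and-bound, iteration complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Real-time traffic in a computer network needs a guarantee on the delay of each packet. To provide it, the operator selects a path and reserves a rate on each of its links. Doing so at minimum cost is the {\em Delay Constrained Routing} (DCR) problem. It is $\mathcal{NP}$-hard, and can be written as a Mixed-Integer Second-Order Cone Program \cite{FGS15}.

\smallskip
\noindent
Following the Lagrangian approach of \cite{FGS24}, Frangioni, Galli, Mencarelli and Sorbera \cite{FGMS26} recently proposed a {\em Spatial Benders} (SB) algorithm for DCR. It fixes the minimum reserved rate $z$, obtains a lower bound $\uv(z)$ from a Lagrangian dual, and minimizes $\uv$ over $z$. As in generalized Benders decomposition \cite{G72}, each cut is derived by freezing the optimal multipliers and letting $z$ vary. The function obtained in this way is nonconvex, so the cuts are local and SB branches on $z$. The method is fast in practice, although it averages several hundred iterations on some networks. No bound on the number of iterations is given in \cite{FGMS26}.

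\smallskip
\noindent
Nonconvexity of the frozen functions says little about their upper envelope $\uv$. We therefore ask: {\em how nonconvex is $\uv$ itself, and how many iterations does its minimization require?} The function can jump when $z$ crosses an arc capacity, since that arc becomes unusable. These points are known in advance (the tests of \cite{FGMS26} use three capacity values), so the question concerns the intervals between them.

\smallskip
\noindent
We show that on such an interval $\uv$ is convex when all costs are equal, and we give its subgradients in closed form. Convexity can fail for every cost ratio $\kappa>1$, and we bound by how much. We then determine the number of iterations needed for relative accuracy $\eps$, up to a constant factor and an additive logarithm; see Table~\ref{tab:sum}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
 & $\kappa=1$ & $\kappa>1$\\
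\midrule
Frozen multipliers, including SB & $\Omega(1/\sqrt\eps)$ & $\Omega(1/\eps)$\\
Algorithm of Section \ref{sec:algo} & $O(\log(1/\eps))$ & $O(\log(1/\eps))+4\ln\kappa/\sqrt\eps$\\
Any deterministic black-box method & -- & $\ge\ln\kappa/(36\sqrt\eps)-1/2$\\
\bottomrule
\end{tabular}
\caption{Worst-case iterations on one capacity interval, as $\eps\to0$.}\label{tab:sum}
\end{table}

\noindent
Benders cuts built from general dual functions are classical \cite{W81}. Our contribution is to find ways of moving the multiplier with $z$ that can be justified arc by arc, with no further shortest path computation. The slow convergence of frozen cuts is an instance of the cluster effect for first-order bounding schemes \cite{DK94,KB18}. The rate $1/\sqrt\eps$ is familiar from secant approximations of a single concave direction \cite{V92}. That argument relies on a known curvature bound, whereas $\uv$ is nonsmooth and only given implicitly.

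\smallskip
\noindent
Section \ref{sec:prob} defines the problem and its value function. Section \ref{sec:move} develops the inequalities on which the rest is based, and Section \ref{sec:shape} uses them to describe the shape of $\uv$. The algorithm is given in Section \ref{sec:algo} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:end} concludes.

\section{Problem definition}\label{sec:prob}

An instance consists of a digraph $G=(N,A)$, a source $s$, a destination $d\neq s$, and four positive numbers: the burst $\sigma$, the arrival rate $\rho$, the packet size $L$ and the deadline $\delta$. Arc $(i,j)$ has a capacity $c_{ij}$, a fixed delay $\bar l_{ij}\ge0$ and a reservation cost $f_{ij}>0$. We write $\fmin$ and $\fmax$ for the extreme costs, and $\kappa=\fmax/\fmin$.

\smallskip
\noindent
A {\em $z$-routing} is an $s$-$d$ path $P$ together with rates $z\le r_{ij}\le c_{ij}$ on its arcs. Its cost and its delay are
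\[
 \textstyle
 \mathrm{cost}(P,r)=\sum_{(i,j)\in P}f_{ij}r_{ij},\qquad
 \mathrm{delay}_z(P,r)=\frac{\sigma}{z}+\sum_{(i,j)\in P}\big(\frac{L}{r_{ij}}+\bar l_{ij}\big).
\]
DCR asks for the least cost $v^*$ of a $z$-routing with $z\ge\rho$ and delay at most $\delta$. Dualizing the delay constraint for fixed $z$ gives
\begin{align}
 \psi(\lambda;z)&=\min\big\{\mathrm{cost}(P,r)+\lambda(\mathrm{delay}_z(P,r)-\delta)\,:\,(P,r)\text{ a $z$-routing}\big\},\label{eq:psi}\\
 \uv(z)&=\sup\{\psi(\lambda;z)\,:\,\lambda\ge0\}.\label{eq:v}
\end{align}
In \eqref{eq:psi}, the optimal rate on an arc is the projection of $\sqrt{\lambda L/f_{ij}}$ onto $[z,c_{ij}]$. The function $\psi$ is called $\psi_1$ in \cite{FGMS26}, and $\uv$ is the value function that SB minimizes. We call
\[
 B=\inf\{\uv(z):z\ge\rho\}\le v^*
\]
the {\em Benders bound}. An {\em iteration} solves \eqref{eq:v} at one point $y$, returning $\uv(y)$ and an optimal multiplier $\lambda(y)$. As in \cite{FGMS26}, we take this solution to be exact.

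\smallskip
\noindent
Let $c^1<\dots<c^K$ be the distinct capacities not smaller than $\rho$, and let $c^0=\rho$. On $[c^{k-1},c^k]$ we keep only the arcs of capacity at least $c^k$. This can change $\uv$ only at the left endpoint, only upwards, and only if $k>1$, in which case the previous interval covers that point. Hence $B$ is the least of the $K$ resulting infima.

\smallskip
\noindent
Fix $k$, and let $d_{\min}$ be the $s$-$d$ distance on the remaining arcs with lengths $L/c_{ij}+\bar l_{ij}$. For large $\lambda$ all optimal rates are at capacity, so $\psi(\cdot\,;z)$ is eventually affine with slope $\sigma/z+d_{\min}-\delta$. If this slope is positive, then $\uv(z)=+\infty$. Otherwise the supremum in \eqref{eq:v} is finite and attained. Thus the points of $[c^{k-1},c^k]$ with finite value form a closed interval $V=[a,b]$, possibly empty, which one shortest path computation determines. We call $V$ a {\em capacity interval}.

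\smallskip
\noindent
Unless otherwise stated we work on one capacity interval with $a<b$. Then $c_{ij}\ge b$ for all arcs, and $\uv(z)\ge\psi(0;z)>0$. As a supremum of continuous functions, $\uv$ attains its minimum $B_V$ on $V$. A number $C$ is an {\em $\eps$-estimate} if $e^{-\eps}C\le B_V\le C$.

\smallskip
\noindent
All our examples consist of disjoint $s$-$d$ paths, some with zero fixed delay. Adding a constant to $\delta$ and to the total fixed delay of each path leaves $\psi$ unchanged, so these delays can be made as large as the physical link speeds require.

\section{Moving the multiplier}\label{sec:move}

It is convenient to use the reciprocal $\mu=1/\lambda$ of the multiplier. For $\mu>0$ and $z\in V$ define
\[
 \omega_{ij}(\mu,z)=\min\{\,\mu f_{ij}r+L/r\,:\,z\le r\le c_{ij}\,\},
\]
and let $D(\mu,z)$ be the $s$-$d$ distance with lengths $\omega_{ij}(\mu,z)+\bar l_{ij}$. Then
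\begin{equation}\label{eq:D}
 \mu\,\psi(1/\mu;z)=D(\mu,z)+\sigma/z-\delta .
\end{equation}
In this form the multiplier does not act on the fixed delays. We omit the subscript $ij$ when considering a single arc.

\begin{lemma}\label{lem:transfer}
Let $y,z\in V$ and $\mu,\mu'>0$. If $\psi(1/\mu;y)\ge C$ and $\omega(\mu',z)\ge\omega(\mu,y)$ on every arc, then
\[
 \uv(z)\ge(\mu C-\sigma/y+\sigma/z)\,/\,\mu' .
\]
The conclusion is strict if all the arc inequalities are.
\end{lemma}
\begin{proof}
By \eqref{eq:D}, $D(\mu',z)\ge D(\mu,y)\ge\mu C-\sigma/y+\delta$. Now apply \eqref{eq:D} at $(\mu',z)$.
\end{proof}

\subsection{Bounds from one point}

The first bound does not involve the costs.

\begin{lemma}\label{lem:crude}
Let $y,z\in V$ and $S=\lambda(y)\sigma/y$. If $z<y$, then $\uv(z)\ge\frac zy\,\uv(y)+(1-\frac zy)S$. If $z>y$, then $\uv(z)\ge\uv(y)-S$.
\end{lemma}
\begin{proof}
If $\lambda(y)=0$, both claims follow from $\psi(0;z)=(z/y)\psi(0;y)$. Otherwise apply Lemma \ref{lem:transfer} with $\mu=1/\lambda(y)$ and $C=\uv(y)$. For $z>y$ take $\mu'=\mu$. For $z<y$ take $\mu'=\mu y/z$. The arc inequality then holds because, for $r\in[z,c]$, the rate $\hat r=\max\{r,y\}\in[y,c]$ satisfies $\mu'r\ge\mu\hat r$ and $1/r\ge1/\hat r$.
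\end{proof}

\noindent
The second bound tells on which side of $y$ values below a target $C>0$ can lie. It uses the {\em index}
\begin{equation}\label{eq:chi}
 \chi_C(y)=\frac{y^2}{L}\Big(\frac1{\lambda(y)}-\frac{\sigma}{Cy}\Big),
\end{equation}
with $\chi_C(y)=+\infty$ if $\lambda(y)=0$. We also need the function $\Gamma(u)=(1+u)^2/(4u)$ from Kantorovich's inequality, with $\Gamma(+\infty)=+\infty$. It satisfies $\Gamma(u)=\Gamma(1/u)$ and $\Gamma(1)=1$, and it increases for $u\ge1$.

\begin{lemma}\label{lem:one}
Let $y,z\in V$, $0<C\le\uv(y)$ and $\chi=\chi_C(y)$.
\begin{itemize}
\item[(i)] Let $z<y$. If $\chi\fmax\le1$, then $\uv(z)>C$. Otherwise $\uv(z)\ge C/\Gamma(\chi\fmax)$.
\item[(ii)] Let $z>y$. If $\chi\fmin\ge1$, then $\uv(z)>C$. If $0<\chi\fmin<1$, then $\uv(z)\ge C/\Gamma(\chi\fmin)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\lambda(y)=0$, then (i) is trivial and (ii) follows from $\psi(0;z)=(z/y)\uv(y)$. So let $\mu=1/\lambda(y)=L\chi/y^2+\sigma/(Cy)$. Put $g=1$ in the two cases where a strict inequality is claimed, and let $g$ be the stated value of $\Gamma$ in the other two. Define
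\[
 \mu'=g\,\big(L\chi/y^2+\sigma/(Cz)\big).
\]
This is positive, since $\mu'>\mu$ in (i) and $\chi>0$ in (ii). The bound of Lemma \ref{lem:transfer} now equals $C/g$. It remains to prove, for each arc and each $r\in[z,c]$, that
\begin{equation}\label{eq:arc}
 \mu'fr+L/r\ge\omega(\mu,y),
\end{equation}
with strict inequality in the two strict cases.

If $z<y\le r$, then \eqref{eq:arc} holds strictly because $\mu'>\mu$. Otherwise $\xi=r/y$ is smaller than $1$ in (i) and larger than $1$ in (ii). Put $u=\chi f$. Using $r\ge z$ and $g\ge1$ on the left, and the rate $y$ on the right,
\[
 \mu'fr+\frac Lr\ge\frac{\sigma f}{C}+\frac Ly\Big(gu\xi+\frac1\xi\Big),\qquad
 \omega(\mu,y)\le\frac{\sigma f}{C}+\frac Ly\,(u+1).
\]
Note that $gu\ge u$, since $g=1$ whenever $u<0$. If $u\le1$ in (i), or $u\ge1$ in (ii), then
\[
 gu\xi+1/\xi-(u+1)\ge(1-\xi)(1/\xi-u)>0 .
\]
This covers all arcs in the strict cases. Any other arc has $1<u\le\chi\fmax$ in (i), or $\chi\fmin\le u<1$ in (ii). Then $g\ge\Gamma(u)$, and so $gu\xi+1/\xi\ge2\sqrt{gu}\ge u+1$.
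\end{proof}

\subsection{A bound from two points}

Between two evaluated points we can interpolate the multipliers. The resulting error is a product of two increments, and it vanishes when $y/\lambda(y)$ does not increase.

\begin{lemma}\label{lem:two}
Let $y_0<y_1$ be points of $V$ with positive multipliers and with values at least $C>0$. Put
\[
 q(y_0,y_1)=\ln\frac{y_1}{y_0},\qquad p(y_0,y_1)=\ln\frac{y_1/\lambda(y_1)}{y_0/\lambda(y_0)} .
\]
Then $\uv(z)\ge C\exp(-q\max\{p,0\}/4)$ for all $z\in[y_0,y_1]$.
\end{lemma}
\begin{proof}
Let $y_0<z<y_1$, and write $1/z=\theta_0/y_0+\theta_1/y_1$ with $\theta_0,\theta_1>0$ and $\theta_0+\theta_1=1$. With $\mu_k=1/\lambda(y_k)$ set
\[
 M_1=\theta_0\mu_0+\theta_1\mu_1,\qquad M_2=(\theta_0\mu_0y_0+\theta_1\mu_1y_1)/z,\qquad\mu=\max\{M_1,M_2\}.
\]
We claim that on every arc
\begin{equation}\label{eq:interp}
 \omega(\mu,z)\ge\theta_0\,\omega(\mu_0,y_0)+\theta_1\,\omega(\mu_1,y_1).
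\end{equation}
Given $r\in[z,c]$, put $r_1=\max\{r,y_1\}\in[y_1,c]$ and define $r_0$ by $\theta_0/r_0+\theta_1/r_1=1/r$. Since $r_1\ge r$, we have $0<r_0\le r\le c$. Moreover $r_0\ge y_0$: if $r\ge y_1$ then $r_0=r$, and otherwise $\theta_0/r_0\le1/z-\theta_1/y_1=\theta_0/y_0$. Thus \eqref{eq:interp} follows once we show
\[
 (\theta_0\mu_0r_0+\theta_1\mu_1r_1)/r\le\mu .
\]
For $r\ge y_1$ the left side equals $M_1$. For $z\le r\le y_1$, in terms of $\xi=1/r$, it equals
\[
 \theta_0^2\mu_0\,\frac{\xi}{\xi-\theta_1/y_1}+\theta_1\mu_1y_1\,\xi .
\]
This is convex on $[1/y_1,1/z]$, with endpoint values $M_1$ and $M_2$. The claim is proved.

Summing \eqref{eq:interp} along a path gives $D(\mu,z)\ge\theta_0D(\mu_0,y_0)+\theta_1D(\mu_1,y_1)$. By \eqref{eq:D}, $\mu\,\psi(1/\mu;z)\ge CM_1$, and hence $\uv(z)\ge C\min\{1,M_1/M_2\}$. Finally, with $H(x)=\ln(\theta_0+\theta_1e^x)$,
\[
 \ln\frac{M_2}{M_1}=H(p)+H(-q)-H(p-q)-H(0)=\int_0^p\!\!\int_{-q}^0H''(x+x')\,dx'\,dx .
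\]
Since $H''=H'(1-H')\in[0,1/4]$, this is at most $q\max\{p,0\}/4$.
\end{proof}

\section{The shape of the value function}\label{sec:shape}

\subsection{The case $\kappa=1$}

With equal costs, the multiplier can be moved so that no arc length changes at all. One shortest path then gives a cut on the whole of $V$.

\begin{proposition}\label{prop:convex}
If all costs equal $f$, then $\uv$ is convex on $V$. For all $y,z\in V$, with $\lambda=\lambda(y)$,
\begin{equation}\label{eq:cut}
 \uv(z)\ge\uv(y)+\Big(\frac{\uv(y)}{y}\max\Big\{0,\,1-\frac{\lambda L}{fy^2}\Big\}-\frac{\lambda\sigma}{y^2}\Big)(z-y).
\end{equation}
\end{proposition}
\begin{proof}
It suffices to prove \eqref{eq:cut}, since a function with a supporting line at every point is convex. Dividing the costs by $f$ divides $\uv$ and $\lambda$ by $f$, so let $f=1$. If $\lambda=0$, the right side of \eqref{eq:cut} is $\psi(0;z)$. So assume $\lambda>0$. For $t>0$ define
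\[
 \mu_t(z)=\begin{cases}L/t^2&\text{if } z\le t,\\ 2L/(tz)-L/z^2&\text{if } z\ge t.\end{cases}
\]
This function of $z$ is positive and continuously differentiable. As $t$ grows, $\mu_t(y)$ decreases continuously from $+\infty$ to $0$. Fix the $t$ with $\mu_t(y)=1/\lambda$, and note that $t\ge y$ if and only if $\lambda L\ge y^2$.

The length $\omega(\mu_t(z),z)$ does not depend on $z\in V$. Indeed, if $z\le t$ the optimal rate is $\hat r=\min\{t,c\}$ and the length is $L\hat r/t^2+L/\hat r$. If $z>t$, then $\mu_t(z)z^2>L$, so the optimal rate is $z$ and the length is $2L/t$. This is the same number, because now $t<z\le c$ and so $\hat r=t$.

By \eqref{eq:D} there is therefore a constant $\Delta$ such that $\psi(1/\mu_t(z);z)$ coincides on $V$ with
\[
 \Psi(z)=\frac{\sigma/z+\Delta}{\mu_t(z)}=
 \begin{cases}\dfrac{t^2}{L}\Big(\dfrac{\sigma}{z}+\Delta\Big)&\text{if } 0<z\le t,\\[3mm]
 \dfrac tL\cdot\dfrac{z(\sigma+\Delta z)}{2z-t}&\text{if } z\ge t.\end{cases}
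\]
We show that $\max\{\Psi,0\}$ is convex on $(0,\infty)$. The first branch is convex. The second is an affine function plus $t^2(\sigma+\Delta t/2)/(2L(2z-t))$. If $\sigma+\Delta t/2\ge0$, both branches are convex, and so is the continuously differentiable function $\Psi$. Otherwise $\sigma/z+\Delta<0$ for all $z\ge t/2$. Then $\max\{\Psi,0\}$ equals $\max\{(t^2/L)(\sigma/z+\Delta),0\}$ everywhere, which is again convex.

The function $\max\{\Psi,0\}$ lies below $\uv$ on $V$, and $\Psi(y)=\uv(y)>0$. Its tangent at $y$ is thus a supporting line of $\uv$. We have $\mu_t'(y)=0$ if $t\ge y$, and $\mu_t'(y)=-\mu_t(y)/y+L/y^3$ otherwise. Substituting into $\Psi'(y)=-\lambda\sigma/y^2-\lambda\,\uv(y)\,\mu_t'(y)$ gives \eqref{eq:cut}.
\end{proof}

\noindent
The cut that \cite{FGMS26} uses to the right of $y$ has slope $-\lambda\sigma/y^2$. The extra term in \eqref{eq:cut} makes it at least as strong on that side, and valid on the other side as well.

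\subsection{The case $\kappa>1$}

For general costs we first bound the height of a hump of $\uv$.

\begin{proposition}\label{prop:hump}
For all $z_0<y<z_1$ in $V$,
\[
 \uv(y)\le\uv(z_0)+\uv(z_1)\qquad\text{and}\qquad\uv(y)\le\Gamma(\sqrt\kappa)\max\{\uv(z_0),\uv(z_1)\}.
\]
Hence there is a quasi-convex function $U$ on $V$ with $U\le\uv\le\min\{2,\Gamma(\sqrt\kappa)\}\,U$. No factor smaller than $2$ works for all instances.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:crude}, $\uv(z_0)\ge\min\{\uv(y),S\}$ and $\uv(z_1)\ge\max\{0,\uv(y)-S\}$. Adding these gives the first inequality. For the second, use Lemma \ref{lem:one} with $C=\uv(y)$: apply (i) to $z_0$ if $\chi\le(\fmin\fmax)^{-1/2}$, and (ii) to $z_1$ otherwise. One can then take $U(y)=\max\{\min_{[a,y]}\uv,\ \min_{[y,b]}\uv\}$, which is a maximum of two monotone functions.

For sharpness, take an integer $T\ge2$, and let $\sigma=1$, $L=\rho=1/T$, $\delta=T+1$, with all capacities equal to $T$. Path $Q$ is one arc of cost $T+2$ with no fixed delay. Path $R$ has $T^2$ arcs of cost $T^{-3}$ and total fixed delay $T-1/T$. The deadline is met by $Q$ at rate $1/T$ and by $R$ at rate $T$. So $\uv(1/T)\le1+2/T$ and $\uv(T)\le1$. In $\psi(1;1)$, path $Q$ has value at least $2$, and path $R$ has value $\min_{1\le r\le T}(r/T+T/r)-1/T=2-1/T$. Thus $\uv(1)\ge2-1/T$. Now let $T\to\infty$.
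\end{proof}

\noindent
Next we bound what can be lost by stopping at a local minimum. The example in the proof also shows that Proposition \ref{prop:convex} fails for every $\kappa>1$.

\begin{proposition}\label{prop:local}
Every local minimizer $y$ of $\uv$ on $V$ satisfies $\uv(y)\le\Gamma(\kappa)B_V$. For every $\kappa>1$ this factor is best possible.
\end{proposition}
\begin{proof}
Let $z^*$ be a global minimizer, and assume $z^*\ne y$. Choose $y'$ strictly between the two with $\uv(y')\ge\uv(y)$, and apply Lemma \ref{lem:one} at $y'$ with $C=\uv(y')$. If $z^*<y'<y$, then $\chi\fmin<1$, since otherwise (ii) would give $\uv(y)>C$. Hence $\chi\fmax<\kappa$, and (i) gives $\uv(z^*)\ge C/\Gamma(\kappa)$. If $y<y'<z^*$, then (i) forces $\chi\fmax>1$. Hence $\chi\fmin>1/\kappa$, and (ii) gives the same bound.

For sharpness, take integers $h_Q<h_R$ with $(\kappa+1)h_Q>2h_R>0$. Path $Q$ has $h_Q$ arcs of cost $\kappa$, and path $R$ has $h_R$ arcs of cost $1$. There are no fixed delays, and $L=\delta=1$. With $z_Q=\sigma+h_Q$ and $z_R=\sigma+h_R$, let $\rho=z_Q$ and let all capacities be $2z_R$. Each path $P$ meets the deadline at rate $z_P$, so $B_V\le\kappa h_Qz_Q$ and $\uv(z_R)\le h_Rz_R$.

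Take $\lambda=h_Rz_R<z_R^2$. For $z$ near $z_R$, all optimal rates in $\psi(\lambda;z)$ equal $z$. Path $R$ then has value $h_R(z+z_R^2/z-z_R)\ge h_Rz_R$. At $z=z_R$, since $h_Rz_Q\ge h_Qz_R$, path $Q$ has value
\[
 \kappa h_Qz_R+h_Rz_Q-h_Rz_R\ge\big((\kappa+1)h_Q-h_R\big)z_R>h_Rz_R ,
\]
and by continuity its value exceeds $h_Rz_R$ nearby too. So $z_R$ is a local minimizer with value $h_Rz_R$. The ratio $h_Rz_R/(\kappa h_Qz_Q)$ tends to $\Gamma(\kappa)$ as $\sigma\to0$ and $h_R/h_Q\to(\kappa+1)/2$.
\end{proof}

\section{The Full Algorithm}\label{sec:algo}

\subsection{Spatial procedure}

The algorithm solves the same subproblems as SB, but fathoms intervals by the lemmas of Section \ref{sec:move}. It evaluates $a$ and $b$, makes $V$ the only active interval, and then works in rounds. In each round, let $C$ be the least value of $\uv$ found so far. An active interval $[z_0,z_1]$ is fathomed if one of the following tests succeeds:
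\begin{description}
\item[(T1)] $\ln(z_1/z_0)\le\eps$;
\item[(T2)] some evaluated $y\ge z_1$ has $\chi_C(y)\fmax\le1$, or some evaluated $y\le z_0$ has $\chi_C(y)\fmin\ge1$;
\item[(T3)] some evaluated $y_0\le z_0$ and $y_1\ge z_1$ have positive multipliers and satisfy $p(y_0,y_1)\,q(y_0,y_1)\le4\eps$.
\end{description}
Every surviving interval is then split at $\sqrt{z_0z_1}$, and that point is evaluated. When no interval survives, the algorithm returns $C$. The tests use only the stored points, values and multipliers, and need no computation on the network.

\begin{proposition}\label{prop:algo}
Let $0<\eps<\ln(b/a)$. The algorithm returns an $\eps$-estimate after at most
\[
 2+2\Big\lceil\log_2\frac{\ln(b/a)}{\eps}\Big\rceil+\frac{4\ln\kappa}{\sqrt\eps}
\]
iterations.
\end{proposition}
\begin{proof}
On an interval fathomed by (T1), (T2) or (T3) we have $\uv\ge e^{-\eps}C$, by Lemma \ref{lem:crude}, \ref{lem:one} or \ref{lem:two}, respectively. Since $C$ never increases, the output is an $\eps$-estimate.

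In round $n=0,1,\dots$ all active intervals have logarithmic length $q_n=2^{-n}\ln(b/a)$. By (T1), at most $\lceil\log_2(q_0/\eps)\rceil$ rounds have survivors. Fix such a round, write $\chi=\chi_C$, and list its survivors from left to right as $[a_k,b_k]$, $k=1,\dots,M$. We show that
\begin{equation}\label{eq:M}
 M\le2+\frac{2\ln\kappa}{q_n+4\eps/q_n}.
\end{equation}
Call a survivor {\em inner} if $1<k<M$. An endpoint $y$ of an inner survivor satisfies $b_1\le y\le a_M$. Since (T2) fails for the first and the last survivor,
\begin{equation}\label{eq:range}
 1/\fmax<\chi(y)<1/\fmin .
\end{equation}
In particular $\lambda(y)>0$. By \eqref{eq:chi}, $y/\lambda(y)-\sigma/C=L\chi(y)/y>0$.

Let $y_0<y_1$ be two such endpoints with a survivor contained in $[y_0,y_1]$, and write $p=p(y_0,y_1)$ and $q=q(y_0,y_1)$. Since (T3) fails, $p>4\eps/q>0$. Subtracting $\sigma/C$ from both terms of the ratio $e^p>1$ leaves them positive and increases the ratio. Hence $(\chi(y_1)/y_1)/(\chi(y_0)/y_0)\ge e^p$, that is,
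\begin{equation}\label{eq:gain}
 \ln\chi(y_1)-\ln\chi(y_0)\ge q+p>q+4\eps/q .
\end{equation}
For an inner survivor put $J_k=[\ln\chi(a_k),\ln\chi(b_k)]$. By \eqref{eq:gain}, $J_k$ is longer than $q_n+4\eps/q_n$. If $k$ and $k+2$ are both inner, then $[b_k,a_{k+2}]$ contains survivor $k+1$, so \eqref{eq:gain} places $J_{k+2}$ strictly to the right of $J_k$. Thus the $J_k$ with $k$ of the same parity are disjoint. By \eqref{eq:range} they lie in an interval of length $\ln\kappa$. This proves \eqref{eq:M}.

Each survivor costs one iteration. The bound follows by summing \eqref{eq:M} over the rounds, because
\[
 \sum_n\frac1{q_n+4\eps/q_n}\le\sum_{q_n\ge2\sqrt\eps}\frac1{q_n}+\sum_{q_n<2\sqrt\eps}\frac{q_n}{4\eps}\le\frac1{\sqrt\eps}+\frac1{\sqrt\eps}. \qedhere
\]
\end{proof}

\noindent
The count does not depend on the size of the network, and it depends on $\sigma$, $L$, $\delta$ and the delays only through $V$. For equal costs, $b/a\le100$ and $\eps=10^{-6}$, it is at most $48$. Running the algorithm on each of the at most $K$ capacity intervals gives $B$ within a factor $e^\eps$.

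\subsection{A stronger bound for equal costs}

When $\kappa=1$ one can also improve on $B$. Let $E$ be the optimal value of DCR when all arcs of the path must receive the same rate. For equal costs, $E$ is computable in polynomial time (see \cite{FGS15}). The next proof uses a standard exchange argument for rates on a fixed path; compare \cite{DKK02}.

\begin{proposition}\label{prop:strong}
If $\kappa=1$, then $B'=\min\{E,\uv(c^1),\dots,\uv(c^K)\}$ satisfies $B\le B'\le v^*$.
\end{proposition}
\begin{proof}
The first inequality follows from $B\le v^*\le E$ and the definition of $B$. For the second, take an optimal solution and let $z$ be its minimum rate. If $z$ is one of the $c^k$, then $B'\le\uv(z)\le v^*$. Otherwise, suppose that some arc has rate $r>z$. Move a small amount of rate from it to an arc of rate $z$, which is below its capacity. The cost is unchanged, the minimum rate does not decrease, and the delay strictly decreases. The larger rate can then be lowered further, contradicting optimality. So all rates are equal, and $E=v^*$.
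\end{proof}

\noindent
Thus $K$ iterations and one equal-rate computation give a bound at least as strong as any that SB can reach. It can be strictly stronger: on the instance of Proposition \ref{prop:frozen}(ii) below, $B=9$ and $B'=v^*=28/3$.

\section{Lower bounds}\label{sec:lower}

\subsection{Frozen multipliers}

A cut of SB underestimates, where it is used, the Lagrangian in which both $\lambda$ and the node prices are frozen \cite[Sections 6--7]{FGMS26}. By weak duality for shortest paths, it also underestimates $z\mapsto\psi(\lambda;z)$. So, to certify the bound $(1-\eps)B$ in $M$ iterations, SB must generate multipliers $\lambda_1,\dots,\lambda_M\ge0$ with
\begin{equation}\label{eq:cover}
 \max_{k}\psi(\lambda_k;z)\ge(1-\eps)B\qquad\text{for all }z\in V .
\end{equation}
The same is true of any method with frozen multipliers, whatever its branching rule and however accurately it represents $\psi(\lambda_k;\cdot)$.

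\begin{proposition}\label{prop:frozen}
There are instances with a single capacity value and the following properties.
\begin{itemize}
\item[(i)] For every $\kappa>1$, there is one with two arcs, cost ratio $\kappa$ and $B=v^*$, on which \eqref{eq:cover} implies $M\ge(1-1/\kappa)^2/(18\eps)$.
\item[(ii)] There is one with six arcs and equal costs on which, for $\eps\le1/16$, \eqref{eq:cover} implies $M\ge1/(32\sqrt\eps)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Take two parallel arcs of capacity $1$, with costs $f\in\{1,\kappa\}$ and fixed delays $\kappa-f$. Let $\delta=\kappa$, $\rho=1/\kappa$, $L=1/(2\kappa)$ and $\sigma=1-L$, so that $V=[1/\kappa,1]$. At rate $z$, the arc of cost $f$ has value
\[
 fz+\lambda(1/z-f)=1+(\lambda/z-1)(1-fz)
\]
in \eqref{eq:psi}. For $\lambda=z$ the rate $z$ is optimal on both arcs, so $\uv\ge1$ on $V$. The cheaper arc meets the deadline at rate $1$, and hence $B=v^*=1$.

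The middle third of $V$ has length $w=(1-1/\kappa)/3$. On it, $1-z\ge w$ and $\kappa z-1\ge w$, so $\psi(\lambda;z)\le1-w|\lambda/z-1|\le1-w|\lambda-z|$. One multiplier therefore satisfies \eqref{eq:cover} on a part of the middle third of length at most $2\eps/w$. It follows that $M\ge w^2/(2\eps)$.

(ii) Let $L=1$, $\sigma=\delta=3$ and $\rho=2$, with unit costs and all capacities equal to $5$, so that $V=[2,5]$. One path has two arcs and total fixed delay $2$. The other has four arcs and no fixed delay. At rate $z$ their values in \eqref{eq:psi} are $2z+\lambda(5/z-1)$ and $4z+\lambda(7/z-3)$. For $\lambda=\Lambda(z)=z^2/(z-1)\le z^2$ the rate $z$ is optimal, and both values equal
\[
 g(z)=9+(z-3)^2/(z-1).
\]
Hence $\uv\ge g\ge9$. On $[3,4]$ the first value has slope at least $1/4$ in $\lambda$, and the second has slope at most $-2/3$. So on this interval
\[
 \psi(\lambda;z)\le g(z)-\max\big\{\tfrac14(\Lambda(z)-\lambda),\ \tfrac23(\lambda-\Lambda(z))\big\},
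\]
and in particular $B=\uv(3)=9$. On $[3,3+4\sqrt\eps]$ we have $g\le9+8\eps$. There, $\psi(\lambda;z)\ge9(1-\eps)$ requires $-26\eps\le\Lambda(z)-\lambda\le68\eps$. Since $\Lambda'\ge3/4$, one multiplier covers a length of at most $128\eps$. Thus $M\ge4\sqrt\eps/(128\eps)$.
\end{proof}

\subsection{Black-box algorithms}

We finally show that the term $\ln\kappa/\sqrt\eps$ in Proposition \ref{prop:algo} cannot be removed by a better use of the same subproblems. A {\em black-box algorithm} is a deterministic algorithm that knows $\fmin$, $\fmax$ and all the data except the individual costs. It may ask two kinds of queries. A query $(\lambda,z)$ returns $\psi(\lambda;z)$ and all optimal routings, with the costs of their arcs. A query $z$ returns $\uv(z)$, the least optimal multiplier $\lambda$, and the answer to $(\lambda,z)$. The algorithm of Proposition \ref{prop:algo} is of this type.

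\begin{proposition}\label{prop:oracle}
Let $\kappa>1$ and $0<\eps\le1/(36\kappa)$. Any black-box algorithm that computes $\eps$-estimates needs at least $\ln\kappa/(36\sqrt\eps)-1/2$ queries on some instance with a single capacity value and cost ratio at most $\kappa$.
\end{proposition}
\begin{proof}
We build many paths with the same optimal cost, and hide a small discount on one of them.

Let $Z>2$ solve $Z(Z-1)=2\kappa$. Then $Z^2\le4\kappa$ and $\kappa\le(Z/2)^3$. Choose $q\in(2\sqrt\eps,3\sqrt\eps]$ with $e^q$ rational; note that $q\le1/Z$. Put $m=\lfloor\ln(Z/2)/q\rfloor$ and $y_k=2e^{kq}\le Z$ for $k=0,\dots,m$. Choose $L>0$ so that all $h_k=(y_k-1)/L$ are integers. The {\em base instance} has disjoint paths $P_0,\dots,P_m$, where $P_k$ has $h_k$ arcs of cost $L/(y_k(y_k-1))$. There are no fixed delays, $\sigma=\delta=1$, $\rho=2$, and all capacities equal $Z$. Then $V=[2,Z]$, the cost ratio is at most $\kappa$, and
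\[
 \psi(\lambda;z)=\lambda\Big(\frac1z-1\Big)+\min_kF(y_k),\qquad F(y)=\min_{z\le r\le Z}\Big(\frac ry+\frac{\lambda(y-1)}r\Big).
\]
Since $1/z\ge1/r$ and $r/y+y/r\ge2$, we have $\psi(1;z)\ge1$. So $B_V\ge1$.

For $0<k<m$, {\em instance $k$} is obtained by multiplying the costs on $P_k$ by $e^{-2\eps}$. The costs of consecutive paths differ by a factor of at least $e^{2q}>e^{2\eps}$, so $\fmin$ and $\fmax$ do not change. Path $P_k$ meets the deadline at rate $y_k$, so now $B_V\le e^{-2\eps}$. Hence no number is an $\eps$-estimate for both the base instance and instance $k$.

Fix $(\lambda,z)$ and put $y^*=z/\sqrt\lambda$, with $y^*=+\infty$ if $\lambda=0$. For $y\in[2,Z]$ the minimizer $r$ in $F(y)$ is unique, so $F$ is differentiable and
\[
 \frac{d\ln F}{d\ln y}=\frac{\lambda y/r-r/y}{r/y+\lambda(y-1)/r}.
\]
If $r=z$, this has the sign of $y-y^*$ and absolute value at least $\tanh|\ln(y/y^*)|$. If $r>z$, then $r^2\le\lambda y(y-1)$. In that case $y>y^*$, and the derivative is at least $1/(2(y-1))\ge q/2$. Since $\tanh q\ge q/2$, in both cases $\ln F$ grows at rate at least $q/2$ as $\ln y$ moves away from $\ln y^*$, provided that $|\ln(y/y^*)|\ge q$.

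Say that $(\lambda,z)$ {\em exposes} $k$ if $|\ln(y_k/y^*)|<2q$. At most four indices are exposed. If $0<k<m$ is not exposed, its neighbour $k'$ in the direction of $y^*$ satisfies
\[
 F(y_{k'})\le e^{-q^2/2}F(y_k)<e^{-2\eps}F(y_k).
\]
After the discount, the term of $P_k$ is still at least $e^{-2\eps}F(y_k)$. So $P_k$ is optimal in neither instance, and the query $(\lambda,z)$ has the same answer in both.

The same holds for a query $z$ whose multiplier $\lambda$ in the base instance is such that $(\lambda,z)$ does not expose $k$. Indeed, the discount increases $\psi(\cdot\,;z)$ nowhere and leaves it unchanged at $\lambda$, which therefore remains its least maximizer.

Consequently, when run on the base instance, a correct algorithm must expose each of $1,\dots,m-1$. This takes at least $(m-1)/4$ queries, and $m-1\ge\ln\kappa/(9\sqrt\eps)-2$.
\end{proof}

\section{Conclusions}\label{sec:end}

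The Benders value function of DCR has two sources of nonconvexity: the jumps at the capacities and the differences between the costs. The first is located in advance. The second vanishes when total bandwidth is minimized, and never takes the function more than a factor $2$ away from quasi-convexity. For small $\eps$ it costs $\Theta(\ln\kappa/\sqrt\eps)$ black-box iterations on a capacity interval in the worst case. Compared with frozen cuts, moving the multiplier improves the dependence on the accuracy quadratically in general, and exponentially for equal costs.

\smallskip
\noindent
These results concern the bound $B$. Apart from Proposition \ref{prop:strong}, they do not reduce the gap between $B$ and $v^*$. They are also worst-case statements, and we have not tested the algorithm computationally. A natural next step is to add the cut \eqref{eq:cut} and the tests (T2)--(T3) to the existing implementation of SB. It would also be useful to share work between capacity intervals, since a loaded network can have many distinct residual capacities.

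\end{document}
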